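\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Critical Depth for Uniform Consistency of Recursive Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression trees fitted to noise produce very small cells. Cattaneo, Klusowski and Tian showed that a tree which receives new responses at every level is uniformly inconsistent, with non-vanishing probability, once its depth exceeds an unspecified multiple of $\log\log n$. We find the exact multiple, both for that construction and, under Gaussian errors, for conventional CART, which reuses its responses. Below the critical depth the tree is uniformly consistent, at a rate that we identify. Above it, the tree fails with probability tending to one. With new responses, the constant is an explicit function of the sub-Gaussian variance proxy of the errors. It equals $0.4815\ldots$ for Gaussian errors and zero for errors that are not sub-Gaussian. For conventional CART it solves an eigenvalue problem and is strictly smaller than $0.4815\ldots$. The proof couples the whole CART tree, up to the critical depth, with a tree driven by planar Poisson processes.
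\end{abstract}

\section{Introduction}

A decision tree is often read one leaf at a time, with each leaf describing a subgroup for which some action is recommended. The accuracy of the worst leaf then matters, and depth is the most common means of controlling it. This paper asks how deep a tree can be grown before its worst leaf becomes uninformative.

\citet{CKT} studied this question for a constant regression function and one covariate. They introduced CART+, a version of CART \citep{Breiman} that draws new responses at each level. Their Theorem 5.2 says that CART+ is uniformly inconsistent, with probability bounded away from zero, at depths $K\gtrsim\log\log n$. We prove that there is a sharp transition at $K=\kappa\log\log n$ and determine the critical value of $\kappa$. We do this for CART+ under their assumptions (Theorem \ref{thm:plus}), and for the unmodified CART algorithm under Gaussian errors (Theorem \ref{thm:cart}). The two constants are different, so the reuse of responses has a first-order effect.

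We observe a random sample from the model $y_i=\mu(x_i)+\varepsilon_i$, $i=1,\dots,n$, with scalar $x_i\in\mathcal X$. Label the observations in increasing order of $x_i$ and put $S_k=y_1+\dots+y_k$. A node holds the observations $a+1,\dots,b$, and we denote it by $[a,b]$. Splitting it at $k$ reduces the sum of squares by $Z(k)^2$, where
\begin{equation}\label{eq:Z}
Z(k)=\frac{S_k-S_a-\frac{k-a}{b-a}(S_b-S_a)}{\sqrt{(k-a)(b-k)/(b-a)}},\qquad a<k<b.
\end{equation}
CART splits at a maximizer of $|Z|$, with ties resolved by a fixed rule. The maximal tree $T_K$ results from $K$ rounds in which every node with at least two observations is split. Its output $\hat\mu(T_K)(x)$ is the mean response in the leaf containing $x$.

\section{Causal Inference}

In an experiment with treatment indicator $d_i$ and assignment probability $\xi$, one estimator of the conditional average treatment effect is a regression tree fitted to $y_i(d_i-\xi)/(\xi(1-\xi))$ \citep{AI}. When the potential outcomes are independent of the covariate, this transformed outcome follows the location model below. Our results on CART+ then apply to it under the same moment condition.

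The result on conventional CART applies, for example, when $\xi=1/2$ and the two potential outcomes are $N(\pm\vartheta/2,\sigma^2)$, because the transformed outcome is then $N(\vartheta,4\sigma^2)$. Beyond the critical depth, such a tree reports subgroup effects of unbounded size, although the true effect is the constant $\vartheta$.

\section{Constant Regression Model}

We work with the one-covariate model of \citet{CKT}.

\begin{assumption}\label{ass}
The function $\mu(\cdot)\equiv\mu$ is constant. The covariate $x_i$ is continuously distributed and independent of $\varepsilon_i$. The errors have mean zero and variance $\sigma^2>0$, and $\E[\varepsilon_i^2\log\log(3+|\varepsilon_i|)]<\infty$.
\end{assumption}

The error distribution enters our results through the ratio of its variance to its optimal sub-Gaussian variance proxy,
\[
\rho=\sup\big\{c>0:\ \log\E e^{s\varepsilon_i}\le \sigma^2s^2/(2c)\text{ for all }s\in\mathbb R\big\}\in[0,1].
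\]
We set $\rho=0$ if the errors are not sub-Gaussian. Gaussian errors have $\rho=1$. For a tree of depth $K$, we write $m_K$ for the number of observations in its smallest leaf and $\Err_K$ for the supremum over $x\in\mathcal X$ of its absolute estimation error.

\section{Decision Stumps}

We need two facts about a single split. One describes its typical location, and the other the rare event that it cuts off very few observations.

\begin{theorem}\label{thm:stump}
Under Assumption \ref{ass}, the split index $\hat\imath$ at the root satisfies, for $0<a<b<1$,
\begin{equation}\label{eq:unif}
\lim_{n\to\infty}\P(n^a\le\hat\imath\le n^b)=\lim_{n\to\infty}\P(n^a\le n-\hat\imath\le n^b)=\frac{b-a}{2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tiny}
\P\big(\min\{\hat\imath,n-\hat\imath\}\le(\log n)^4\big)=(\log n)^{-\rho+o(1)}.
\end{equation}
\end{theorem}

The limit \eqref{eq:unif} was conjectured by \citet{CKT}, who proved the lower bound $(b-a)/e$. It says that a split multiplies the log-size of the node by a uniform variable for the smaller child, and by one for the larger child. The event in \eqref{eq:tiny} is unimportant for a stump. It matters at depths of order $\log\log n$, where the number of nodes is a power of $\log n$.

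\section{Critical Depth of Honest Trees}

In CART+, the covariates are kept and an independent set of responses is drawn for each level of splits. One more set is drawn for the leaf means \citep[Definition 5.1]{CKT}. Put $\kappa_+(0)=0$ and
\[
\Lambda(\theta)=\log\frac{2-\theta}{1-\theta},\qquad \kappa_+(\rho)=\sup_{0<\theta<\rho}\frac{\theta}{\Lambda(\theta)},\quad 0<\rho\le1.
\]
The ratio $\theta/\Lambda(\theta)$ is largest at $\theta_+\approx0.645$. Thus $\kappa_+(\rho)=\rho/\Lambda(\rho)$ for $\rho\le\theta_+$, and $\kappa_+(\rho)=\kappa_+(1)=0.4815\ldots$ otherwise.

\begin{theorem}\label{thm:plus}
Under Assumption \ref{ass}, grow a CART+ tree to depth $K=K_n$, where $K_n/\log\log n\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_+(\rho)$, then $\log m_K=(\log n)^{1-\kappa/\kappa_+(1)+o_P(1)}$ and
\[
\Err_K=\exp\big\{-(\log n)^{1-\kappa/\kappa_+(1)+o_P(1)}\big\}.
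\]
\item[(ii)] If $\kappa>\kappa_+(\rho)$, then, in probability, the number of leaves with one observation tends to infinity and $\Err_K\to\operatorname{ess\,sup}|\varepsilon_i|\in(0,\infty]$.
\end{enumerate}
\end{theorem}

The limit in (ii) is the largest error that a local average can make. When $\rho\ge\theta_+$, the exponent in (i) falls continuously to zero at the critical depth. When $0<\rho<\theta_+$, it is still positive there, and consistency is lost through a single split of the kind in \eqref{eq:tiny}.

\section{Critical Depth of Conventional Trees}

For $z\in(0,1)$, let $g=g_z:[0,\infty)\to(0,1]$ be the unique solution of
\begin{equation}\label{eq:g}
g(s)=\exp\Big\{-s+z\int_0^s\!\!\int_0^1g(ut)\,du\,dt\Big\}.
\end{equation}
For $\theta\in(0,1)$, let $r(z,\theta)$ be the spectral radius of the following operator on $C[0,\infty]$:
\begin{equation}\label{eq:A}
(A_{z,\theta}f)(\omega)=2z\int_0^\infty\!\!\int_0^1 g(s)\min\Big\{1,\frac{g(s)}{g(\omega)}\Big\}\,u^{-\theta}f(us)\,du\,ds.
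\end{equation}
The minimum is read as $1$ at $\omega=\infty$. Define
\[
\kappa_*=\sup\Big\{\frac{\theta}{\log(1/z)}:\ z,\theta\in(0,1),\ r(z,\theta)<1\Big\}.
\]

\begin{theorem}\label{thm:cart}
We have $0.45<\kappa_*<\kappa_+(1)$. Under Assumption \ref{ass} with Gaussian errors, grow a conventional CART tree to depth $K=K_n$, where $K_n/\log\log n\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa_*$, then $\log m_K=(\log n)^{1-\kappa/\kappa_*+o_P(1)}$ and
\[
\Err_K=\exp\big\{-(\log n)^{1-\kappa/\kappa_*+o_P(1)}\big\}.
\]
\item[(ii)] If $\kappa>\kappa_*$, then, in probability, the number of leaves with one observation tends to infinity and $\Err_K\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{The Limiting Tree}

Theorem \ref{thm:cart} rests on a joint description of all the splits. In the next definition, $L$ represents the log-size of a node and $u$ the log-distance of a candidate split from one of its ends. The coordinate $t$ is a decreasing function of $|Z|$. A floor records which values of $t$ have been excluded by earlier splits.

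\begin{definition}[Poisson tree]\label{def}
A node has a \emph{width} $L$ and two \emph{ends}. Each end has a \emph{floor}, which is a nondecreasing step function from $(0,L)$ to $[0,\infty]$. For each end, draw an independent unit-rate Poisson process in the region above the floor. The \emph{cut} of the node is the point $(u,t)$ of these two processes with the smallest \emph{height} $t$. Let $\varphi$ be the floor of the end containing the cut and $\psi$ the other floor.
\begin{enumerate}
\item The small child has width $u$. Its outer end has constant floor $t$, and its end at the cut has floor $0$.
\item The large child has width $L$. Its end at the cut has floor $0$ on $(0,u)$ and $\varphi\vee t$ on $(u,L)$. Its other end has floor $\psi\vee t$.
\end{enumerate}
At the root, the same rules are applied with $u$ uniform on $(0,L)$ and $t=\infty$.
\end{definition}

We explore both the CART tree and the Poisson tree level by level. Within a level, nodes are ordered by their sequence of small and large steps from the root.

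\begin{theorem}\label{thm:couple}
Under Assumption \ref{ass} with Gaussian errors, conventional CART can be coupled with a Poisson tree of root width $\log n$ as follows. With probability tending to one, for every node created up to and including the first cut with $u\le(\log\log n)^9$, the corresponding CART node contains $(1+o(1))e^L$ observations. Here $L$ is the width of the node, and the $o(1)$ is uniform over these nodes.
\end{theorem}

\begin{theorem}\label{thm:speed}
In a Poisson tree of root width one, the smallest width $L_K$ at depth $K$ satisfies $K^{-1}\log(1/L_K)\to1/\kappa_*$ in probability. Moreover, $0.45<\kappa_*<\kappa_+(1)$.
\end{theorem}

The root is special for the following reason. Seen from a split point, the partial sums resemble a three-dimensional Bessel process rather than a Brownian motion. The standardized Bessel process crosses a high level $h$ about $h^2$ times as often. Later splits therefore accumulate beside earlier ones and stay away from the boundary of $\mathcal X$. In the Poisson tree, the two outermost leaves keep the widths they received at the first split. The leftmost cell, on which the argument of \citet{CKT} for CART+ is based, is thus not where conventional CART first fails.

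\subsection{Past Work}

The tendency of CART to split noise near the ends of a node was identified by \citet{Breiman} and studied further by \citet{Ish}. \citet{CKT} quantified it, and the idea of following $\log\log$ of the node size down the tree is theirs. \citet{CKY} extend the lower bounds to any fixed number of covariates and to several causal splitting rules. \citet[Theorem 7.2]{XCT} allow a weak signal, and \citet{BPS} obtain uniform upper bounds for trees with constraints on their cells. We know of no earlier result that determines a critical depth, for either construction.

Our proofs borrow several ideas. Branching random walks were used for the extreme paths of random trees by \citet{Dev}. The Bessel description of a path near its maximum is due to \citet{Wil}, \citet{Den} and \citet{Imh}. The spectral bound \eqref{eq:q} below follows \citet{AB}.

\section{Conclusion}

In the location model, uniform consistency of a maximal tree is lost at a sharply defined depth. Under Gaussian errors, the critical tree has about $(\log n)^{1/3}$ leaves, and reusing the responses makes it strictly shallower. Our results concern one covariate, and those on conventional CART require Gaussian errors. We have not treated the case in which $\kappa$ equals the critical value. Since the expansion parameter is $\log\log n$, the constants should not be read as finite-sample tuning rules.

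\appendix
\section{Proofs}

We take $\mu=0$ and $\sigma=1$, and write
\[
N=\log n,\qquad \lambda=\log\log n,\qquad w=\lambda^3.
\]
The constants $c,C>0$ may change from line to line, and ``w.h.p.'' means with probability tending to one.

For $d\in\{1,3\}$ and a $d$-dimensional Brownian motion $B$, put $Y(v)=e^{-v/2}B(e^v)$ and $X_d=|Y|$. Then $Y$ is the stationary Ornstein--Uhlenbeck process with generator $(\Delta-x\cdot\nabla)/2$ and spectral gap $1/2$. Its past and future, separated by a time $\ell$, are independent up to total variation $Ce^{-\ell/2}$. If $\beta$ is a $d$-dimensional Brownian bridge on $[0,m]$, the process $|\beta(s)|/\sqrt{s(m-s)/m}$ has the law of $X_d(\log(s/(m-s)))$.

Let $\alpha=\alpha_d(h)$ be the principal Dirichlet eigenvalue of $Y$ in the ball of radius $h$. By the weighted Hardy inequality \citep{Muck}, $1/\alpha\asymp\sup_{x<h}\int_0^x\pi\int_x^h1/\pi$, where $\pi(x)=x^{d-1}e^{-x^2/2}$. Hence
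\begin{equation}\label{eq:alpha}
\alpha_d(h)\asymp h^de^{-h^2/2},\qquad h\ge1.
\end{equation}
Put $q_h(\ell)=\P(\max_{[0,\ell]}X_d\le h)$. The normalized principal eigenfunction $\phi$ satisfies $c_h:=\langle\phi,1\rangle^2\ge1-2\alpha$, by the Poincar\'e inequality. All other Dirichlet eigenvalues are at least $1/2$. The spectral expansion therefore gives
\begin{equation}\label{eq:q}
q_h(\ell)=c_he^{-\alpha\ell}+O(e^{-\ell/2}),\qquad (1-2\alpha)e^{-\alpha\ell}\le q_h(\ell)\le e^{-\alpha\ell}.
\end{equation}
In particular, $1-q_h(\ell)\le\alpha(\ell+2)$.

\subsection{Decision Stumps}

\begin{proof}[Proof of \eqref{eq:unif}]
For a set $J$ of indices, let
\[
G(J)=\sqrt{2\lambda}\,\max_{k\in J}|S_k|/\sqrt k-\big(2\lambda+\tfrac12\log\lambda-\tfrac12\log\pi\big).
\]
The Darling--Erd\H os theorem states that $\P(G([1,n])\le x)\to\exp(-e^{-x})$. It holds whenever $\E[\varepsilon_i^2;|\varepsilon_i|>s]=o(1/\log\log s)$ \citep{Ein}, which Assumption \ref{ass} implies. Applied with sample size $n^{a+o(1)}$, it shows that $G([1,n^{a+o(1)}])$ has limiting distribution function $\exp(-ae^{-x})$ for $0<a\le1$.

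Fix $a<1$ and let $J_0=[1,n^a/N]$, $J_1=[1,n^a]$ and $J_2=(n^a,n/N]$. Since $G(J_0)\le G(J_1)$ and both have the same limit law, their difference is $o_P(1)$. Setting the responses in $J_0$ to zero changes $G(J_2)$ by $O_P(\sqrt{\lambda/N})$. So $G(J_1)$ and $G(J_2)$ are asymptotically independent. Their maximum is $G([1,n/N])$, and it follows that $G(J_2)$ has limit $\exp(-(1-a)e^{-x})$. The same holds, independently, for sums taken from the right end.

Uniformly in $k\le n/N$, we have $|Z(k)|=|S_k|/\sqrt k+O_P(N^{-1/2})$, and similarly at the right end. The invariance principle of \citet{Str} gives $S_k=W(k)+o(\sqrt{k\log\log k})$ almost surely, for a Brownian motion $W$. It implies that $\max|Z(k)|=o_P(\sqrt\lambda)$ over $n/N<k<n-n/N$. The split is thus decided by four asymptotically independent Gumbel variables with weights $a,1-a,1-a,a$. Hence $\P(\hat\imath\le n^a)$ and $\P(n-\hat\imath\le n^a)$ both tend to $a/2$. The argument also gives $\max_kZ(k)^2=(2+o_P(1))\lambda$.
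\end{proof}

Call the split of a node of log-size $L$ \emph{tiny} if the smaller child has at most $L^4$ observations. Let $N'$ be the log-size of the smaller child of the root. Along with \eqref{eq:tiny} we prove that, if $\rho>0$ and $n$ is large,
\begin{equation}\label{eq:ui}
\P(\text{the split is not tiny and }N'\le N/x)\le C\log(2x)/x,\qquad x\ge1.
\end{equation}

\begin{proof}[Proof of \eqref{eq:tiny} and \eqref{eq:ui}]
\emph{Upper bounds.} We may assume $\rho>0$. By \citet{KMT}, there is a Brownian motion with $\max_{k\le n}|S_k-W(k)|\le CN$, except with probability $1/n$. Thus, on $[N^4,n-N^4]$, $|Z(k)|$ is within $C/N$ of $X_1(\log(k/(n-k)))$. These time points have mesh $O(N^{-4})$, and $X_1$ varies by at most $1/N$ between neighbors, except with probability $O(N^{-2})$.

For $1\le M\le\lambda^2$, define $h$ by $\alpha_1(h)=M/N$, so that $h^2\sim2\lambda$. By \eqref{eq:alpha} and \eqref{eq:q},
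\[
\P(\max|Z|\le h)\le e^{-cM}+O(N^{-2}).
\]
For $x\le N$, the probability that $|Z(k)|>h$ at some $k$ with $N^4<\min\{k,n-k\}\le e^{N/x}$ is at most $CM/x$. Taking $M=C\log(2x)$ proves \eqref{eq:ui}; for $x>N$ the event there is empty.

Now take $M=\lambda^2$. Doob's inequality gives $\P(\max_{k\le j}|S_k|\ge y)\le2e^{-\rho y^2/(2j)}$. Apply it on $O(\lambda)$ geometric blocks of ratio $1+\eta$ covering $[1,N^4]$, and then let $\eta\downarrow0$. This bounds $\P(\max_{k\le N^4}|Z(k)|>h)$ by $N^{-\rho+o(1)}$. The right end is symmetric, so the upper bound in \eqref{eq:tiny} follows.

\emph{Lower bound.} Let $\rho'>\rho\ge0$, and let $I$ be the Cram\'er rate function of $\varepsilon_i$. Some $x\ne0$ has $I(x)<\rho'x^2/2$, since otherwise Legendre duality would give $\log\E e^{s\varepsilon_i}\le s^2/(2\rho')$ for all $s$. Fix $\eta>0$ and put $j=\lceil(2+4\eta)\lambda/x^2\rceil$. Cram\'er's lower bound, which holds for every distribution on $\mathbb R$, gives
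\[
\P\big(S_j^2/j\ge(2+3\eta)\lambda,\ |S_j|\le2|x|j\big)\ge cN^{-\rho'(1+2\eta)}.
\]
Let $S'$ and $Z'$ be computed with the first $j$ responses replaced by independent copies. Independently of the displayed event, w.h.p. $\max Z'^2\le(2+\eta)\lambda$, $|S'_j|\le j$ and $|S'_n|\le n^{2/3}$. On the intersection, $Z(j)^2\ge(2+2\eta)\lambda$, while $|Z(k)-Z'(k)|\le|S_j-S_j'|/\sqrt k=o(1)$ for $k>N^4$. Hence $\hat\imath\le N^4$. Let $\eta\downarrow0$ and $\rho'\downarrow\rho$.
\end{proof}

\subsection{Honest Trees}

\begin{proof}[Proof of Theorem \ref{thm:plus}]
Write $L_v$ for the log-size of node $v$ and $|v|$ for its depth. Given their sizes, the nodes of a level are split independently, each like a root.

\emph{Comparison with a branching random walk.} Let $E$ be standard exponential and $E_\delta=(E\wedge\delta^{-1}-\delta)_+$. By \eqref{eq:unif}, there is an $m_0$ such that, in any node of size at least $m_0$, the decrease of $\log L$ on passing to the smaller child stochastically dominates $E_\delta$. Until a node of size below $m_0$ appears, we can therefore arrange that $L_v\le Ne^{-V_v}$. Here $V$ is a binary branching random walk with displacements $0$ and $E_\delta$.

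Put $\Lambda_\delta(s)=\log(1+\E e^{sE_\delta})$. The free energy formula for branching random walks \citep{Big,CR} states that, for $\theta>0$,
\begin{equation}\label{eq:free}
\frac1{\theta K}\log\sum_{|v|=K}e^{\theta V_v}\to\inf_{0<s\le\theta}\frac{\Lambda_\delta(s)}s\qquad\text{almost surely}.
\end{equation}
As $\delta\downarrow0$, $\Lambda_\delta$ increases to $\Lambda$, read as $\infty$ on $[1,\infty)$. By compactness, the right side of \eqref{eq:free} increases to $1/\kappa_+(\theta\wedge1)$.

\emph{Part (i).} Let $0<\eta<1-\kappa/\kappa_+(1)$. Call a node regular if each of its strict ancestors has log-size above $N^\eta$ and a split that is not tiny. For $\theta\in(0,1)$, \eqref{eq:unif} and the uniform integrability supplied by \eqref{eq:ui} give
\[
\E\Big[\sum_{v'\text{ child of }v}(L_v/L_{v'})^\theta;\ \text{not tiny}\ \Big|\ L_v\Big]\to1+\frac1{1-\theta}=e^{\Lambda(\theta)}\qquad\text{as }L_v\to\infty.
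\]
Consequently,
\[
\E\sum_{v\text{ regular},\ |v|\le K}L_v^{-\theta}\le N^{-\theta+\kappa\Lambda(\theta)+o(1)}.
\]
With $\theta=\theta_+$, this shows that w.h.p. no regular node has $L_v\le N^\eta$. With some $\theta<\rho$ such that $\kappa\Lambda(\theta)<\theta$, it shows by \eqref{eq:tiny} that w.h.p. no regular node with $L_v>N^\eta$ has a tiny split. So all nodes are regular and $\log m_K>N^\eta$.

The matching upper bound on $m_K$ follows from \eqref{eq:free} with $\theta$ large and $\delta$ small, since the sum there is at most $2^K\max_ve^{\theta V_v}$. Finally, the leaf means use new responses. A sub-Gaussian union bound over the leaves, and the central limit theorem in the smallest leaf, give $1/m_K\le\Err_K\le N/\sqrt{m_K}$ w.h.p.

\emph{Part (ii).} Choose $\theta>\rho$ and $\kappa'$ with $\kappa_+(\theta\wedge1)<\kappa'<\kappa$, and take $\delta$ small. By \eqref{eq:tiny}, we can enlarge $m_0$ so that a node of size at least $m_0$ has a tiny split with probability at least $L^{-\theta}$. Let $K'=\lfloor\kappa'\lambda\rfloor$. By \eqref{eq:free}, w.h.p. either a node of size below $m_0$ appears by depth $K'$, or $\sum_{|v|=K'}L_v^{-\theta}\ge N^c$. In both cases, w.h.p. some node of depth at most $K'+1$ has log-size at most $4\lambda$.

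Follow its smaller children. By the comparison with $E_\delta$, the size falls below $m_0$ within $O_P(\log\lambda)$ levels, and it reaches one within $m_0$ more. So w.h.p. $T_K$ has a singleton leaf.

For fixed $J$, all $2^J$ nodes of depth $J$ have $\log L_v=\lambda+O_P(1)$, so the same conclusion holds below each of them. The number of singleton leaves therefore diverges. Their errors are independent copies of $\varepsilon_i$, and no leaf mean exceeds $\operatorname{ess\,sup}|\varepsilon_i|$ in absolute value.
\end{proof}

\subsection{The Poisson Tree}

The \emph{depth} of a cut is the depth of the two nodes it creates. The \emph{type} of a cut $(u,t)$ is $\omega=ut$. The \emph{spine} of a node consists of the node and its successive large children. The dynamics are invariant under $(u,t)\mapsto(cu,t/c)$. After rescaling, the small child of a cut of type $\omega$ has width one and floors $\omega$ and $0$.

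After a cut $(u,t)$, the floors of the large child are at least $t$, except on the new interval $(0,u)$. The \emph{cascade} of the cut consists of the cuts along the spine of the large child that precede the first one of height above $t$. Within a spine or a cascade, a \emph{record} is a cut that is higher than all earlier ones. The \emph{offspring} of a cut are the records of its cascade and the records of the spine of its small child. Every cut except the root cut is the offspring of exactly one cut.

\begin{lemma}\label{lem:op}
Let $x$ be a cut of type $\omega$ and position $u_x$. For a descendant $y$, let $\Delta_y$ be its depth minus that of $x$. Then
\[
\E\sum_{y\text{ in generation }m}z^{\Delta_y}(u_y/u_x)^{-\theta}=(A^m_{z,\theta}1)(\omega)\asymp r(z,\theta)^m,
\]
uniformly in $m$ and $\omega$. The function $r$ is real analytic on $(0,1)^2$.
\end{lemma}

\begin{proof}
First consider the spine of a node of width one with floors $0$ and $\infty$. Let $Q(s)$ be the number of cuts before the first one of height above $s$. When the cascade of a record $(u,t)$ is over, the region below height $t$ is empty and the region above it is unexplored. So the records form a unit-rate Poisson process on $(0,1)\times(0,\infty)$. By scaling, a record $(u,t)$ contributes to the count one plus an independent copy of $Q(ut)$. This recursion terminates, because its $m$th generation has expected size $s^m/(m!)^2$. The exponential formula shows that $\E z^{Q(s)}$ solves \eqref{eq:g}, and Gronwall's inequality gives uniqueness.

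Now scale so that $u_x=1$. In the cascade of $x$, records occur at rate one at heights $s<\omega$. The number of cuts preceding a record at height $s$ has generating function $g(s)$. In the spine of the small child, records occur at rate one below $\omega$ and at rate two above $\omega$. The corresponding generating functions are $g(s)$ and $g(s)^2/g(\omega)$. In all cases $u$ is uniform. Adding these contributions gives \eqref{eq:A}. The rescaled descendants of a cut depend on the past only through its type, so iteration gives $A^m_{z,\theta}1$.

The kernel $g(s)\min\{1,g(s)/g(\omega)\}$ is a probability generating function in $z$, bounded in modulus by $e^{-(1-|z|)s}$. Hence $A_{z,\theta}$ is analytic in $(z,\theta)$. The kernel is also continuous as a map from $\omega\in[0,\infty]$ to $L^1(ds)$, so $A_{z,\theta}$ is compact. It maps nonzero nonnegative functions to strictly positive ones. By the Krein--Rutman theorem, $r$ is a simple dominant eigenvalue with a strictly positive eigenfunction. This gives $A^m_{z,\theta}1\asymp r^m$. Simple isolated eigenvalues of analytic families are analytic \citep[Chapter VII]{Kato}.
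\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
\emph{Bounds on $\kappa_*$.} Put $\nu=1-z$, $\theta=2/3$ and $f(\omega)=1+1.025\,\nu\omega$. By \eqref{eq:g}, the kernel is at most $e^{-\nu s}\min\{1,e^{-\nu(s-\omega)}\}$. Writing $x=\nu\omega$ and integrating,
\begin{align*}
A_{z,\theta}f(\omega)&\le\frac z\nu\Big[3(2-e^{-x})+\tfrac34(1.025)\big(2-e^{-x}(x+\tfrac32)\big)\Big]\\
&\le\frac z\nu\Big[3(1+x)+\tfrac34(1.025)(0.5+0.61x)\Big]\le3.39\,\frac z\nu\,f(\omega).
\end{align*}
As $f\ge1$, we get $r\le3.39z/(1-z)$, which is less than one at $z=0.2275$. So $\kappa_*\ge(2/3)/\log(1/0.2275)>0.45$.

For the upper bound, let $(u_j,t_j)$ be the successive cuts on the spine of a small child of width one. Floors are nondecreasing, so $u_j$ has a nonincreasing density, and $\E u_j^{-\theta}\ge1/(1-\theta)$. The variable $u_1$ is uniform and independent of $t_1$, and $t_1$ dominates $E/2$ for a standard exponential $E$. Given these two variables, $u_2$ is uniform on $(0,u_1)$ with probability $1-e^{-u_1t_1}$, and uniform on $(0,1)$ otherwise. Hence, for every type,
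\[
\E\sum_{j\ge1}z^ju_j^{-\theta}\ge b:=\frac1{1-\theta}\Big(\frac z{1-z}+z^2\delta(\theta)\Big),
\]
where $\delta(\theta)=\E[(1-e^{-u_1E/2})(u_1^{-\theta}-1)]$ is positive and continuous.

The expected sum of $z^{\text{depth}}u^{-\theta}$ over all cuts below the small child is then at least $\sum_{m\ge1}b^m$. By Lemma \ref{lem:op}, it is finite when $r(z,\theta)<1$. In that case $b<1$, which means $z<z_1(\theta)$ for a continuous function $z_1(\theta)<e^{-\Lambda(\theta)}$. Since $\theta/\Lambda(\theta)$ tends to zero at both ends of $(0,1)$, we conclude that $\kappa_*<\kappa_+(1)$.

\emph{Upper bound on the speed.} If $r(z,\theta)<1$, the sum of $z^{\text{depth}}u^{-\theta}$ over all cuts is finite almost surely. Thus $\log(1/L_K)\le K\log(1/z)/\theta+O(1)$.

\emph{Lower bound on the speed.} Fix $0<\gamma<1/\kappa_*$ and put $\varrho(\theta)=r(e^{-\gamma\theta},\theta)$. The function $r$ is strictly increasing in $z$, so the definition of $\kappa_*$ gives $\varrho>1$ on $(0,1)$. Also $r\ge2z(1-\theta)^{-1}\int g_z^2$, and $g_z\uparrow1$ as $z\uparrow1$. So $\varrho$ diverges at both ends and has a minimizer $\theta_0$, with $\varrho'(\theta_0)=0$.

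For a descendant $y$ of a cut $x$, let $H_y=\log(u_x/u_y)-\gamma\Delta_y$. By Lemma \ref{lem:op}, the expected sum of $e^{\theta H_y}$ over generation $m$ is of order $\varrho(\theta)^m$. At least half of it comes from cuts below the small child of $x$, since that child supplies at least half of the kernel \eqref{eq:A}.

Fix $0<\epsilon<\min\{\gamma,\log\varrho(\theta_0)\}$ and take $\theta=\theta_0$. The terms with $|H_y|>\epsilon m$ contribute at most
\[
Ce^{-\zeta\epsilon m}\big(\varrho(\theta_0+\zeta)^m+\varrho(\theta_0-\zeta)^m\big)=o(\varrho(\theta_0)^m)
\]
for a small $\zeta>0$. Increasing $z$ slightly shows in the same way that the terms with $\Delta_y>Mm$ contribute $o(\varrho(\theta_0)^m)$, for a large constant $M$. The expected number of remaining cuts below the small child is at least $c\varrho(\theta_0)^me^{-\epsilon m}$.

Fix $m$ so large that this exceeds $2Mm$. For every type there is then a relative depth $\Delta\in[m,Mm]$ at which the small child contains, in expectation, at least two cuts with $\log(u_x/u_y)\ge(\gamma-\epsilon)\Delta$. These cuts have the same depth, so their small children evolve independently given their types.

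Repeating the selection below each of them gives a multitype branching process with offspring numbers at most $2^{Mm}$. Thin it so that each offspring mean is exactly two. The size of generation $k$, divided by $2^k$, is then a martingale bounded in $L^2$ uniformly in the initial type. So the process survives with probability at least some $p>0$. Survival implies $\liminf K^{-1}\log(1/L_K)\ge\gamma-\epsilon$. Starting from the $2^{J-1}$ small children at depth $J$ and letting $J\to\infty$ shows that this holds almost surely.
\end{proof}

\begin{lemma}\label{lem:reg}
Let the root width be $N$, and stop the exploration at the first cut with $u\le\lambda^9$.
\begin{enumerate}
\item[(i)] This cut has depth $(\kappa_*+o_P(1))\lambda$. Also $\E\sum1/L\le\lambda^{-9}$, where the sum is over the nodes that have been cut.
\item[(ii)] W.h.p., every non-root node of depth at most $\lambda$ is cut at a height $t\le\lambda^2/L$.
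\item[(iii)] W.h.p., those of these nodes whose floors take the value $\infty$ have $t\le\lambda^{3/4}/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from Theorem \ref{thm:speed}. Since $u$ has a nonincreasing density, a node of width $L$ stops the exploration with conditional probability at least $\lambda^9/L$. The exploration stops at most once, which gives the second claim.

(ii) Let the root be cut at $UN$. In any later node, the floors are finite on a set of length at least $UL$. On that set they are at most the largest finite height $\bar t$ among the earlier cuts on its path, with $\bar t=0$ if there is none. So $UL(t-\bar t)_+$ is conditionally dominated by a standard exponential. Widths do not increase along a path, so $ULt$ is dominated by a sum of $\lfloor\lambda\rfloor$ independent exponentials. A union bound over $2^{\lambda+1}$ nodes gives $ULt\le10\lambda$ for all of them, w.h.p.

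(iii) These nodes form the spines of the two children of the root. Each spine is a copy of the process defining $Q$, with width $UN$. Given its records $(u_i,t_i)$ below height $s$, the count $Q(s)$ dominates a Poisson variable with mean $\sum u_it_i=(1/4+o_P(1))s^2$. Hence $Q(\lambda^{2/3})>\lambda$ w.h.p., and then $t\le\lambda^{2/3}/(UN)$.
\end{proof}

\subsection{Coupling Conventional CART with the Poisson Tree}

From now on the errors are Gaussian. We write $S_k=W(k)$ for a Brownian motion $W$ and extend \eqref{eq:Z} to real arguments. A quantity is \emph{negligible} if it is $O(e^{-cw})$. It remains negligible when multiplied by $e^{C\lambda^2}$, and in particular by any power of $N$.

The \emph{chord} of a node $[a,b]$ is the line through $(a,S_a)$ and $(b,S_b)$. Suppose that nodes are split one at a time, in an order that may depend on earlier splits. Let $\mathcal F$ record $S_n$ and the pairs $(\hat k,S_{\hat k})$ for the splits made so far.

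\begin{lemma}\label{lem:tube}
Let $[a,b]$ be a node that has not yet been split, and let $\Gamma$ be its chord or the chord of its parent.
\begin{enumerate}
\item[(i)] Given $\mathcal F$, the vector $(S_k-\Gamma(k))_{a<k<b}$ is a Gaussian random walk bridge conditioned on a product of intervals, each containing zero.
\item[(ii)] If the end values of $\pm(S-\Gamma)$ are $0$ and $\Delta\ge0$, then $\pm(S-\Gamma)$ is stochastically dominated, given $\mathcal F$, by the norm of a three-dimensional Brownian bridge with end values $0$ and $(\Delta,0,0)$.
\item[(iii)] If $\log((k-a)/(b-k))$ is restricted to an $\mathcal F$-measurable interval of length $\ell$, then $\P(\max_k|Z(k)|\ge h\mid\mathcal F)\le2\alpha_3(h)(\ell+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An ancestor splits at $\hat k$ exactly when its statistic satisfies $|Z(k)|\le|Z(\hat k)|$ for all $k$. Given the recorded values, this says that each point $(k,S_k)$ lies in a known ellipse. The ellipses are convex. Those of all strict ancestors of the node contain the two endpoints of the node and the two endpoints of its parent, and so they contain both chords. This proves (i).

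The bridge density is multivariate totally positive of order two. Its conditional law therefore increases stochastically with the end values and with the endpoints of the intervals \citep{KR}. Raise both end values by $\epsilon$, replace every interval by $[0,\infty)$, and impose positivity at non-integer times as well. The result is a three-dimensional Bessel bridge. Letting $\epsilon\downarrow0$ proves (ii). Part (iii) follows from (ii) with $\Delta=0$, applied with both signs, and from \eqref{eq:q}.
\end{proof}

A \emph{peak} of $X=X_d$ is a time $u$ that maximizes $X$ over $[u-w,u+w]$. Let $\tau(h)=\tau_d(h)$ be the expected number of peaks per unit time with value above $h$. This function is continuous and decreasing. For a peak $u$ with value $h$, put $R(s)=\sqrt s\,X(\log s)$ and define its two \emph{windows} by
\[
R^\pm(s)=h\sqrt{e^u\pm s}-R(e^u\pm s),\qquad 0\le s\le e^{u-w}.
\]

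\begin{lemma}\label{lem:peak}
\begin{enumerate}
\item[(i)] If $\alpha=\alpha_d(h)\le1/w$, then $\tau(h)=\alpha+O(\alpha^2w)$, up to a negligible term.
\item[(ii)] Consider the mean measure of $(u,h,R^-,R^+)$ over peaks with $u$ in a unit interval and $h\ge3$. Up to negligible total variation, given $(u,h)$ the windows are independent three-dimensional Bessel processes started at zero.
\item[(iii)] Consider at most $\lambda+2$ independent copies of $X$, on intervals of total length at most $2N$. Suppose that their overall maximum $h\ge3$ is attained at $u$. Outside an event of negligible probability, $h\le w$, and every value of at least $h-e^{-4w}$ occurs on the same copy within distance $e^{-w}/2$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\ell\in\{2w,3w\}$, let $P_\ell$ count the times $u\in[0,\ell]$ with $X(u)>h$ that maximize $X$ over $[u-w,u+w]\cap[0,\ell]$. By stationarity, $\E P_{3w}-\E P_{2w}=w\tau(h)$. We have $P_\ell\le4$ and $\P(P_\ell\ge1)=1-q_h(\ell)$. The event $P_\ell\ge2$ requires two exceedances of $h$ at distance at least $w$. By mixing and \eqref{eq:q}, its probability is $O(\alpha^2w^2)$ plus a negligible term. Finally, \eqref{eq:q} gives $q_h(2w)-q_h(3w)=\alpha w$ with an error of the same size.

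(ii) By scaling, it suffices to treat $u\in[0,1]$. On a bounded interval, $X_3$ has a density with respect to Wiener measure started from Lebesgue measure. So does $Y$ when $d=1$, and in that case we choose the sign that makes the peak positive. By Girsanov's formula, the density is a function of the end values times
\[
\exp\Big\{-\int\big(X(v)^2/8-d/4\big)\,dv\Big\},
\]
restricted to positive paths if $d=3$.

Seen from its maximum on an interval, a Brownian path consists of two independent meanders \citep{Den}. A meander is a three-dimensional Bessel process reweighted by a function of its terminal value \citep{Imh}. Apply these facts on $[-1,2]$, where the peak is the maximum.

Put $\epsilon=e^{-w/4}$ and $G^\pm(v)=h-X(u\pm v)$ for $0\le v\le\epsilon$. We may discard the negligible mass on which $h>w$ or $X$ varies by more than one within a time $\epsilon$ of $u$. Condition on $u$, on $h$ and on the path outside $(u-\epsilon,u+\epsilon)$. Up to negligible error, $G^\pm$ are then independent Bessel bridges from zero to values at most one. Indeed, the Girsanov weight of these two pieces is $1+O(w^2\epsilon)$. The remaining constraint, which is $X_3>0$ or $Y\ge-h$, fails for such bridges with negligible probability.

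On $[0,2\epsilon^4]$, each bridge is within total variation $C\epsilon$ of a Bessel process $|B|$, as one sees by comparing the underlying three-dimensional Gaussian processes. Lastly,
\[
e^{-u/2}R^\pm(e^us)=\sqrt{1\pm s}\;G^\pm(|\log(1\pm s)|).
\]
The process $\sqrt{1\pm s}\,B(|\log(1\pm s)|)$ has unit diffusion coefficient and drift $\pm x/(2(1\pm s))$. By Girsanov's formula, its total variation distance from Brownian motion on $[0,e^{-w}]$ is negligible.

(iii) The bound $h\le w$ follows from \eqref{eq:alpha} and \eqref{eq:q}. Cover the intervals by cells of length $\delta=e^{-w}/8$, and put $\eta=e^{-4w}$. A violation gives two cells, on different copies or at distance at least $\delta$, whose maxima lie in $[3-\eta,w]$ and differ by at most $\eta$.

Condition on the path up to the end of the earlier cell, and let $M$ be its maximum over that cell. On the other cell, which starts at $v_0$, write $Y(v)=e^{-(v-v_0)/2}Y(v_0)+\xi(v)$, and condition on $\xi$ too. The maximum over this cell is $f(Y(v_0))$, where $f$ is convex and $f(y)\ge|y|$. Except with negligible probability, $f(0)\le1$.

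By convexity, the set $\{f\le M+\eta\}$ is contained in the dilation of $\{f<M-\eta\}$ by the factor $1+2\eta$. So $\{|f-M|\le\eta\}$ has volume at most $Cw^3\eta$. The conditional density of $Y(v_0)$ is at most $C\delta^{-3/2}$. A union bound over pairs of cells gives $CN^2w^3\delta^{-7/2}\eta$, which is negligible.
\end{proof}

A \emph{strip} is an interval $J=(v_0,v_1)$ with a constant floor $t_J$. Its \emph{core} is $J^\circ=[v_0+12w,v_1-12w]$, which may be empty. A \emph{$d$-path} on the strip is a copy of $X_d$ on $J^\circ$, conditioned on $\tau_d(\max X_d)\ge t_J$.

Given independent $d$-paths on several strips, their \emph{outcome} consists of three items:
\begin{enumerate}
\item the strip $J$ and time $u$ of the overall maximum $h$, and the height $t=\tau_d(h)$;
\item the restrictions of the paths to the cores obtained after dividing $J$ at $u$;
\item the two windows at $u$.
\end{enumerate}
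In the \emph{ideal outcome}, $(J,u,t)$ is the lowest point of a unit-rate Poisson process above the floors of the strips. Given this point, the restrictions are independent $d$-paths with floors $t_{J'}\vee t$. The windows are independent three-dimensional Bessel processes, independent of the restrictions.

\begin{lemma}\label{lem:step}
Let $\lambda^9\le L\le N$ and $T=\lambda^2/L$. Consider at most $\lambda+2$ strips in $(0,L)$, with total length at most $2L$ and floors at most $T$. The outcome and the ideal outcome can be coupled so that, with probability at least $1-C\lambda^7/L$, one of the following holds. Either the ideal height exceeds $T$, or the outcomes agree and $u$ is at least $13w$ from both ends of $J$.
\end{lemma}

\begin{proof}
Put $\delta=\lambda^7/L$. By Lemma \ref{lem:peak}(i) and monotonicity, $\tau(h)\le T$ implies $\alpha_d(h)\le2T$. Then \eqref{eq:q} gives, for any strip $J$ in $(0,L)$,
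\begin{equation}\label{eq:void}
\P\big(\max\nolimits_{J^\circ}X\le h\big)=\exp\big\{-\tau(h)|J|+O(wT+T^2w|J|)\big\}.
\end{equation}
Summed over the strips, the error terms are $O(\delta)$. Let $p_0$ be the probability that unconditioned independent copies of $X$ respect all the floors. By \eqref{eq:void}, $p_0\ge ce^{-2\lambda^2}$, so negligible quantities remain negligible on division by $p_0$.

Let $\mathcal G$ be the set of outcomes with $t\le T$ and $u$ at least $13w$ from the ends of $J$. By \eqref{eq:void}, the probabilities of $t\le T$ under the two laws differ by $O(\delta)$. Next, consider the event that a given path exceeds $\tau^{-1}(T)$ within distance $w$ of a given end of its core. Drop the floor constraint within distance $2w$ of that end, and use mixing and \eqref{eq:void}. This bounds the probability by $CwT$. Since $\lambda wT\le\delta$, we obtain
\begin{equation}\label{eq:mass}
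\P(\text{outcome}\in\mathcal G)\ge\P(\text{ideal }t\le T)-C\delta.
\end{equation}

On $\mathcal G$, the time $u$ is a peak. Restrict $u$ to a unit interval $I$. The peak, its value and its windows depend only on the path within distance $w$ of $I$. The new cores on the same path are farther than $2w$ from $I$. For the unconditioned copies, the parts farther than $2w$ on either side and the part within $w$ are independent, up to negligible total variation.

Now drop all constraints except the following: $u$ is a peak, $t\ge t_J$, and the path on each new core respects the floor $t_{J'}\vee t$. This can only increase the measure of a set of outcomes. In the coordinates $(u,t)$, peaks have mean measure $du\,dt$. Apply Lemma \ref{lem:peak}(ii) and sum over the $O(N)$ intervals $I$. Up to a measure of negligible mass, the law of the outcome on $\mathcal G$ is at most
\[
\mathbf 1\{t\ge t_J\}\,du\,dt\ \frac1{p_0}\prod_{\text{new strips }J'}\P\big(\tau(\max\nolimits_{J'^\circ}X)\ge t_{J'}\vee t\big)
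\]
times the ideal conditional law of the restrictions and windows.

By \eqref{eq:void}, the factor after $du\,dt$ equals $(1+O(\delta))\exp\{-\sum_{J'}|J'|(t-t_{J'})_+\}$. The exponential is the density of the lowest Poisson point. So on $\mathcal G$ the law of the outcome is at most $1+C\delta$ times the ideal law, up to negligible mass. By \eqref{eq:mass}, the two laws have a common part on $\mathcal G$ of mass at least $\P(\text{ideal }t\le T)-C\delta$. A maximal coupling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:couple}]
By Lemma \ref{lem:reg}(i), we need only consider depths $j\le\lambda$.

\emph{Step 1: construction.} Give each end of the root the single strip $(0,N)$. At a cut, divide the strip containing $u$ at $u$, and distribute the strips to the children as in Definition \ref{def}. Give each child one new strip $(0,u)$ with floor zero. The strips of each end then partition $(0,L)$, and a node of depth $j$ has at most $j+2$ strips.

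The root carries the two independent $1$-paths $e^{-v/2}|W(e^v)|$ and $e^{-v/2}|W(n)-W(n-e^v)|$, with floors zero. Use Lemma \ref{lem:step} with $d=1$ to generate an ideal outcome. Its position $u$ is uniform and defines the root cut. Its height $t_0$ is exponential with rate $2N$, and we put $h_0=\tau_1^{-1}(t_0)$. The remaining pieces of the two paths are bounded by $h_0$. We call them \emph{inert} and give their strips the floor $\infty$. The windows supply the $3$-paths $e^{-v/2}R^-(e^v)$ and $e^{-v/2}R^+(e^v)$ on the new strips of the small and the large child.

At each later node, apply Lemma \ref{lem:step} with $d=3$ to the strips with finite floors. If its hypotheses fail, draw the ideal outcome independently. Always pass the paths of the \emph{ideal} outcome to the children, together with the inert pieces. The cuts then form an exact Poisson tree. Given the cuts made so far, the paths on the finite-floor strips of the uncut nodes are independent $3$-paths.

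\emph{Step 2: good events.} By Lemmas \ref{lem:reg} and \ref{lem:step}, w.h.p. the outcome agrees with the ideal outcome, and $u$ is at least $13w$ from the ends of its strip, at every explored node. Indeed, the conditional failure probabilities have expected sum at most $C\lambda^7\lambda^{-9}$. We also assume the events in Lemma \ref{lem:reg}(ii) and (iii).

There are at most $2^{\lambda+1}$ nodes, and the conditioning at each has probability at least $ce^{-2\lambda^2}$. We may therefore assume the conclusion of Lemma \ref{lem:peak}(iii) at every node. We may also assume that all windows satisfy
\begin{equation}\label{eq:bes}
R^\pm(s)\le w\quad(s\le1),\qquad R^\pm(s)\ge e^{-w/10}\sqrt s\quad(s\ge1).
\end{equation}
The second bound follows from scaling and the estimate $\P(\inf_{s\ge1}|B(s)|\le x)\le Cx$ in dimension three. Further, w.h.p.
\begin{equation}\label{eq:mod}
|W(x)-W(y)|\le N\sqrt{|x-y|\vee1}\qquad\text{for all }x,y\in[0,n].
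\end{equation}

W.h.p. $\lambda^{-1/10}\le Nt_0\le\lambda$. Then \eqref{eq:alpha} and Lemma \ref{lem:peak}(i) give $\alpha_3(h_0)\asymp\lambda t_0$, which is at least $c\lambda^{9/10}/N$. Compare this with Lemma \ref{lem:reg}(iii). At any node with inert pieces, the maximum $h$ of the $3$-paths must satisfy
\begin{equation}\label{eq:inert}
h-e^{-4w}>h_0.
\end{equation}
At every explored node, including the root, we also have
\begin{equation}\label{eq:high}
\alpha_3(h-e^{-4w})\le C\lambda^2/L.
\end{equation}

The last good event concerns the CART tree alone. The \emph{marked scales} of a node $[a,b]$ are $0$, $N$, and the log-sizes of both children of each strict ancestor. An integer $k\in(a,b)$ is \emph{exceptional} if $\log\min\{k-a,b-k\}$ is within $15w$ of a marked scale. The node is \emph{bad} if $\alpha_3(|Z(k)|)\le\lambda^3/\log(b-a)$ for some exceptional $k$.

By Lemma \ref{lem:tube}(iii), a node $v$ is bad with probability at most $p_v=C\lambda^7/\log(b-a)$, given the earlier splits. The sum $\sum_{v'\le v}p_{v'}$, taken in the order of exploration, is determined by those splits. Therefore
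\begin{equation}\label{eq:bad}
\P\Big(\text{some bad }v\text{ has }\sum_{v'\le v}p_{v'}\le\lambda^{-1/2}\Big)\le\lambda^{-1/2}.
\end{equation}
We assume that this event does not occur. By Lemma \ref{lem:reg}(i), we may also assume that $\sum\lambda^7/L\le1/\lambda$ over the explored Poisson nodes.

\emph{Step 3: the induction hypothesis.} The rest of the proof is deterministic. We show that each node $[a,b]$, of depth $j$ and width $L$, has two properties.
\begin{enumerate}
\item[(a)] $|\log(b-a)-L|\le je^{-w}$.
\item[(b)] Let $J=(v_0,v_1)$ be a strip of the left end with nonempty core and path $X$. There are a point $x_J$ with $|x_J-a|\le2je^{v_0+w}$, and a function $D$ on $[0,e^{v_1-w}]$ with $D(0)=0$ and $|D'|\le jwe^{-v_1/2}$, such that
\[
|W(x_J+s)-W(x_J)-D(s)|=\sqrt s\,X(\log s)\qquad\text{for }\log s\in J^\circ.
\]
The mirror statement holds at the right end.
\end{enumerate}
Both hold at the root, with $D=0$. Suppose they hold for all nodes created so far, and let $[a,b]$ be the next node to be split. By (a) and the assumptions following \eqref{eq:bad}, it is not bad.

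By (b) and \eqref{eq:mod},
\begin{equation}\label{eq:approx}
\big|\,|Z(x_J+s)|-X(\log s)\big|\le e^{-5w}\qquad\text{for }\log s\in J^\circ.
\end{equation}
Indeed, after division by $\sqrt s$, the term $W(x_J)-W(a)$ contributes $O(N\sqrt\lambda\,e^{-11w/2})$, and the chord and $D$ contribute $O(Ne^{-6w})$. The denominator in \eqref{eq:Z} is $\sqrt s\,(1+O(\lambda e^{-11w}))$.

\emph{Step 4: locating the split.} Say that the maximum $h$ is attained at $u$, in a strip $J$ of the left end. Put $x^*=x_J+e^u$. Let $k_0$ be the integer nearest to $x^*$, and let $\hat k$ be the CART split. By \eqref{eq:mod} and \eqref{eq:approx},
\[
|Z(\hat k)|\ge|Z(k_0)|\ge h-2e^{-5w}.
\]
Since the node is not bad, \eqref{eq:high} shows that $\hat k$ is not exceptional. By (a), every endpoint of a strip is within $o(1)$ of a marked scale. So $\hat k$ corresponds to a point in some core, where by \eqref{eq:approx} the path is at least $h-3e^{-5w}$. By \eqref{eq:inert}, that path is not inert. Lemma \ref{lem:peak}(iii) now gives $|\hat k-x^*|\le e^{u-w}$.

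By \eqref{eq:mod}, $Z$ has constant sign on this window. So does the expression inside the absolute value in (b), and the two signs agree. Call the sign $\varsigma$. Put
\[
F(x)=\big(\varsigma Z(x)-|Z(k_0)|\big)\sqrt{(x-a)(b-x)/(b-a)},
\]
so that $F(\hat k)\ge0=F(k_0)$. By (b) and the definition of the windows, $F(x^*\pm s)$ equals $-R^\pm(s)$ plus a function of $x^*\pm s$ whose derivative is $O(Ne^{-u/2})$. If $s=|\hat k-x^*|\ge1$, then \eqref{eq:bes} gives
\[
e^{-w/10}\sqrt s\le w+CNe^{-u/2}s\le w+CNe^{-w/2}\sqrt s.
\]
Hence $|\hat k-x^*|\le e^w$.

\emph{Step 5: the children.} Since $v_0+13w\le u\le L-13w$, we have $\hat k-a=e^u(1+O(\lambda e^{-12w}))$, and (a) follows for both children. The inherited strips keep their $x_J$ and $D$. The relevant endpoint of the node moves only for the strips of the left end above $u$. It moves by at most $2e^u$, which preserves (b).

For the two new strips, take $x_J=x^*$ and
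\[
D_\pm(s)=D(e^u\pm s)-D(e^u)+\varsigma h\big(\sqrt{e^u\pm s}-e^{u/2}\big).
\]
Then $|W(x^*\pm s)-W(x^*)-D_\pm(s)|=R^\pm(s)$ and $|D_\pm'|\le(j+1)we^{-u/2}$. This proves (b) and closes the induction. Property (a) is the assertion of the theorem.
\end{proof}

\subsection{Conventional Trees}

\begin{proof}[Proof of Theorem \ref{thm:cart}]
The bounds on $\kappa_*$ are part of Theorem \ref{thm:speed}. The mean of any node is an average of leaf means, so its absolute value is at most $\Err_K$.

\emph{Part (i).} By Theorem \ref{thm:speed}, the smallest width at depth $K$ is $N^{1-\kappa/\kappa_*+o_P(1)}$, which exceeds $\lambda^9$ w.h.p. Theorem \ref{thm:couple} then gives the claim about $m_K$. By \eqref{eq:mod}, $\Err_K\le N/\sqrt{m_K}$. The split that creates the smallest leaf has $|Z|\ge1$, by \eqref{eq:high}. So the mean of that leaf differs from the mean of its parent by at least $(2m_K)^{-1/2}$, and $\Err_K\ge(8m_K)^{-1/2}$. The case $K=0$ is immediate.

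\emph{Part (ii).} Call a node \emph{good} if it is the smaller child of a split with $|Z|\ge1$. By the proof of Theorem \ref{thm:couple} and Lemma \ref{lem:reg}(i), w.h.p. a good node with log-size in $[\lambda^3,\lambda^9+1]$ appears by depth $(\kappa_*+o(1))\lambda$. Stop the exploration of the CART tree at the first such node, and then follow its smaller children. This rule uses only $\mathcal F$, so Lemma \ref{lem:tube} applies.

\emph{One step.} Consider a good node of size $m=e^L$, with $L$ large, and condition on $\mathcal F$. Let $V_j$, $0\le j\le m$, be the value of $S$ minus the parent's chord at distance $j$ from the parent's split. Choose the sign so that $V_0=\Delta>0$. Then $\Delta\ge\sqrt{m/2}$ and $V_m=0$.

By Lemma \ref{lem:tube}(ii), we can couple $V$ with a three-dimensional Brownian bridge $\beta$ on $[0,m]$, pinned at zero, so that $V_j\le|\beta(j)+(1-j/m)(\Delta,0,0)|$. For $j\le m/2$, this yields
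\[
V_j-(1-j/m)\Delta\le\beta_1(j)+|\beta(j)|^2/\Delta.
\]
Up to sign, the left side is the numerator of the node's statistic \eqref{eq:Z}.

Write $\beta_1(j)=B_1(j)-(j/m)B_1(m)$, and take $j=M^i\le\sqrt m$ with $M=\lceil L^4\rceil$. There are at least $cL/\log L$ such indices $i\ge1$. Let $\xi_i$ be the standardized increment of $B_1$ over $[M^{i-1},M^i]$; these are independent standard normal variables. Except with probability $o(1/L)$, the right side of the display, divided by $\sqrt{j(m-j)/m}$, is at most $\xi_i+1$ for every $i$.

Put $h^2=(59/30)\log L$. Then $\P(\xi_i<-h-1)=L^{-59/60+o(1)}$, and hence $\P(\max|Z|<h\mid\mathcal F)\le1/L$. Also $\alpha_3(h)\le L^{-29/30}$. Let $L'$ be the log-size of the smaller child. Lemma \ref{lem:tube}(iii) gives
\begin{align*}
\P(\text{the smaller child is not good, or }L'<\sqrt L\mid\mathcal F)&\le CL^{-7/15},\\
\P(L'>L-L^{19/20}\mid\mathcal F)&\le CL^{-1/60}\le1/2.
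\end{align*}

\emph{Iteration.} Call the first of these two events a failure. Continue until a failure occurs or $L\le L_0:=\frac12\log\lambda$. By the second bound, the expected number of steps with $L\in(\ell,2\ell]$ is at most $C\ell^{1/20}$. Summing over dyadic $\ell$, the expected total number of steps is $O(\lambda^{9/20})$, and the probability of a failure is $O(L_0^{-5/12})$.

So w.h.p., after $o(\lambda)$ levels, we reach a good node whose size $m$ lies between $e^{\sqrt{L_0}}$ and $\sqrt\lambda$. After at most $\sqrt\lambda$ further levels, and hence before depth $K$, it has been divided into $m\to\infty$ singleton leaves.

\emph{The error.} Fix $M\ge1$, and let $V$ belong to this last good node. If $\Err_K\le M$, then its responses and its parent's mean are at most $M$ in absolute value. All increments of $V$ are then at most $2M$ in absolute value. In particular, for all odd $j\le c\sqrt m/M$,
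\[
\bar V_j:=\tfrac12(V_{j-1}+V_{j+1})\ge2M+2\qquad\text{and}\qquad V_j\ge\bar V_j-2M.
\]
Condition on $\mathcal F$ and on the even-indexed values of $V$. By Lemma \ref{lem:tube}(i), the odd-indexed values are independent $N(\bar V_j,1/2)$ variables, each truncated to an interval that contains zero. When $\bar V_j\ge2M+2$, that interval either lies below $\bar V_j-2M$ or contains $[\bar V_j-2M-2,\bar V_j-2M]$. In both cases, $V_j<\bar V_j-2M$ with probability at least some $p_M>0$. Therefore
\[
\P(\Err_K\le M)\le(1-p_M)^{c\exp(\sqrt{L_0}/2)/M}+o(1)\to0.\qedhere
\]
\end{proof}

\end{document}
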